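# Optimal Sample Complexity for Iterated CVaR and Coherent-Risk Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the sample complexity of discounted Iterated CVaR reinforcement learning when a generative model is sampled equally often at each state-action pair. With $S$ states, $A$ actions, discount factor $\gamma\ge 1/2$ and any risk level $\tau\in(0,1]$, finding an $\epsilon$-optimal policy with probability $1-\delta$ takes
$$\Theta\!\left(\frac{(1-\gamma\tau)SA}{\tau(1-\gamma)^4\epsilon^2}\log\frac{SA}{\delta}\right)$$
samples. The upper bound is attained by model-based value iteration for all $\epsilon\le(1-\gamma)^{-1}$. It saves a factor $1/(\tau(1-\gamma\tau))$ over the general bound of Deng, Khan and Zou and closes the gap they left open. We then treat every law-invariant coherent risk measure. For sufficiently many states, a one-step Hellinger modulus determines the sample complexity, up to logarithmic factors and a constant factor in $\epsilon$. As an application, we close the gap between the known bounds for $\chi^2$-robust RL at intermediate radii.

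## 1 Introduction

An agent that maximizes expected return may accept a small chance of disaster at every step. Iterated CVaR RL guards against this by replacing the expectation in the Bellman equation with the mean of the worst $\tau$-fraction of outcomes. We ask how many simulator calls this protection costs.

Write $H=(1-\gamma)^{-1}$. Deng, Khan and Zou (2025) bounded the sample complexity of value iteration on the empirical model by $\tilde O(SAH^4/(\tau^2\epsilon^2))$, and by $\tilde O(SAH^3/\epsilon^2)$ when $\tau\ge\gamma$. They also gave a lower bound of order $(1-\gamma\tau)SAH^4/(\tau\epsilon^2)$. For $\tau<\gamma$ these bounds differ by a factor $1/(\tau(1-\gamma\tau))$, which is unbounded as $\tau\to0$ and has order $H$ when $\tau$ is just below $\gamma$. They posed two problems: closing this gap, and handling other coherent risk measures.

We solve the first problem in Theorems 1 and 2, including the logarithmic factor. Theorems 3 and 4 address the second for all law-invariant coherent risk measures.

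| Problem | Lower bound | Upper bound |
|---|---|---|
| Risk-neutral (Zurek and Chen, 2026) | $H^3$ | $H^3$ |
| Iterated CVaR (Deng et al., 2025) | $(1-\gamma\tau)H^4/\tau$ | $H^4/\tau^2$; $H^3$ if $\tau\ge\gamma$ |
| Iterated CVaR (**this work**) | $(1-\gamma\tau)H^4/\tau$ | $(1-\gamma\tau)H^4/\tau$ |
| $\chi^2$ ball of radius $\sigma$ (Shi et al., 2025) | $H^3+\sigma H^4$ | $H^3+\max\{\sqrt\sigma,\sigma\}H^4$ |
| $\chi^2$ ball of radius $\sigma$ (**this work**) | – | $H^3+\sigma H^4$ |

*Table 1: Sample complexity in units of $SA/\epsilon^2$, with logarithms omitted. In the first and third rows the logarithms also match.*

## 2 Related Work

**Static CVaR.** The CVaR of one bounded random variable can be estimated with a sample size linear in $1/\tau$ (Brown, 2007; Wang and Gao, 2010). Wang et al. (2023) found the corresponding dependence in regret bounds for static CVaR RL, where the risk measure is applied once to the total reward.

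**Iterated risk measures.** Ruszczyński (2010) developed dynamic programming for these objectives, and Du et al. (2022) studied episodic Iterated CVaR. The closest work to ours is Deng et al. (2025), whose model, algorithm and two-state hard instance we use.

Mortensen and Talebi (2026) study recursive optimized certainty equivalents. For CVaR their policy-learning bound is $\tilde O(SAH^6/(\tau^2\epsilon^2))$. They also state that $\tau^{-2}$ is the correct dependence on the risk level. Theorem 1 disagrees with that statement: for both policy and value learning, it excludes a lower bound of order $\tau^{-2}\epsilon^{-2}$ as $\tau\to0$ with $S,A,\gamma,\delta$ fixed.

**Risk-neutral and robust RL with a generative model.** The rate $H^3$ comes from the total-variance argument of Azar et al. (2013), for which our Lemma 1 is a nonlinear substitute. We use the absorbing-state construction of Agarwal et al. (2020). Li et al. (2020) first covered the full range of $\epsilon$.

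Zurek and Chen (2026) settled the case $\tau=1$ up to constants. They avoid a covering argument through monotonicity of a scalar Bellman residual of the absorbing MDPs. We also exploit monotonicity, but of the whole centered value vector. Their lower bound, like ours, obtains $\log(SA/\delta)$ from $(S-1)(A-1)$ alternatives. For $\chi^2$-robust RL, the bounds of Shi et al. (2025) leave a gap when $H^{-2}\ll\sigma\ll1$.

**Statistical tools.** Symmetrization with a quadratic offset follows Liang et al. (2015). Describing minimax rates by a Hellinger modulus goes back to Donoho and Liu (1991).

## 3 Preliminaries and Problem Formulation

**Notations.** For a probability vector $\mu$ and a function $f$ on a finite set, let $\mu f=\sum_x\mu(x)f(x)$. Powers of functions and inequalities between functions are pointwise. The squared Hellinger distance is $h^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. The letters $c,C$ denote positive universal constants.

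**Coherent risk measures.** A law-invariant risk measure assigns a number to each finitely supported law on $\mathbb R$. We write $\rho_\mu(f)$ for its value at the law of $f$ under $\mu$. It is *coherent* if, for every $\mu$:

- $f\le g$ implies $\rho_\mu(f)\le\rho_\mu(g)$;
- $\rho_\mu(kf+d)=k\rho_\mu(f)+d$ for $k\ge0$ and $d\in\mathbb R$;
- $\rho_\mu(f+g)\ge\rho_\mu(f)+\rho_\mu(g)$.

Equivalently, $\rho_\mu(f)=\min_{q\in\mathcal U(\mu)}qf$ for a compact set $\mathcal U(\mu)$ of probability vectors (Artzner et al., 1999). By quantile coupling, $\rho$ is also monotone under stochastic dominance. **CVaR** at level $\tau$ is the case $\mathcal U(\mu)=\{q:q\le\mu/\tau\}$.

**Iterated objective.** An MDP has finite state and action sets $\mathcal S,\mathcal A$, a discount factor $\gamma\in(0,1)$, known rewards $r(s,a)\in[0,1]$, and unknown transition laws $P_{s,a}$. The value $V^\pi\in[0,H]^{\mathcal S}$ of a stationary policy $\pi$ is the fixed point of
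$$(\mathcal T^\pi V)(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma\rho_{P_{s,a}}(V)\big].$$
This operator is monotone and satisfies $\mathcal T^\pi(V+d)=\mathcal T^\pi V+\gamma d$, so it is a $\gamma$-contraction in $\|\cdot\|_\infty$. The optimal values satisfy
$$Q^*(s,a)=r(s,a)+\gamma\rho_{P_{s,a}}(V^*),\qquad V^*(s)=\max_aQ^*(s,a),$$
and a deterministic greedy policy $\pi^*$ attains $V^*$.

**Generative model and goal.** Unless adaptive sampling is mentioned, the learner draws $N$ independent samples from each $P_{s,a}$, for a total of $NSA$. It must return a stationary, possibly randomized, policy $\hat\pi$ that is $\epsilon$-optimal: $V^{\hat\pi}\ge V^*-\epsilon$.

## 4 Algorithm

We analyze ICVaR-VI of Deng et al. (2025), written here for a general $\rho$.

**Algorithm 1.**

1. Let $\hat P_{s,a}$ be the empirical law of the samples at $(s,a)$. Set $\hat Q_0=0$.
2. For $t=1,\dots,T$, set $\hat Q_t(s,a)=r(s,a)+\gamma\rho_{\hat P_{s,a}}\big(\max_{a'}\hat Q_{t-1}(\cdot,a')\big)$.
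3. Return $\hat Q_T$ and a deterministic policy $\hat\pi$ that is greedy for it.

Hats denote value functions of the MDP with kernel $\hat P$. By contraction, $\|\hat Q_T-\hat Q^*\|_\infty\le\gamma^TH$. Throughout we take $T\ge H\log(4H^2/\epsilon)$, so that $\gamma^TH^2\le\epsilon/4$.

## 5 Theoretical Results

In this section $\rho$ is CVaR at level $\tau$. Put
$$n_*=\frac{(1-\gamma\tau)H^4}{\tau\epsilon^2}=\frac{H^3}{\epsilon^2}+\frac{1-\tau}{\tau}\cdot\frac{H^4}{\epsilon^2},\qquad L=\log\frac{8SA}{\delta}.$$

**Theorem 1 (Sample Complexity Upper Bound).** *Let $\tau\in(0,1]$, $\gamma,\delta\in(0,1)$ and $\epsilon\in(0,H]$. If $N\ge Cn_*L$, then with probability at least $1-\delta$ Algorithm 1 returns an $\epsilon$-optimal policy and $\|\hat Q_T-Q^*\|_\infty\le\epsilon$.*

**Remark 1.** The proof gives $C=4\cdot10^5$, which we have not tried to optimize. To see why one power of $1/\tau$ suffices, consider a bad event of probability about $\tau$. Its empirical frequency has error of order $\sqrt{\tau/N}$, and CVaR magnifies this by $1/\tau$, giving $1/\sqrt{\tau N}$.

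*Proof sketch.* Freeze the value of a state $s$ at $u$ and solve the remaining empirical Bellman equations. The solution $V_u$ does not depend on the samples at $s$, and $W_u=V_u-u$ is pointwise nonincreasing in $u$. Slepian's inequality shows that concentration over such an ordered family costs only a constant factor more than for a single function. For small $\lambda>0$, this yields, simultaneously for all $u$,
$$\rho_{\hat P_{s,a}}(W_u)\le\rho_{P_{s,a}}(W_u+\lambda W_u^2)+O\Big((1-\tau)\lambda H^2+\frac{L}{\tau\lambda N}\Big).$$
A convex quadratic transformation of the value function absorbs the term $\lambda W_u^2$, at a cost of $\lambda H^2$ over the entire horizon. Choosing $\lambda$ to balance the errors gives the theorem. Appendix B contains the full proof.

**Theorem 2 (Sample Complexity Lower Bound).** *Let $S,A\ge2$, $\tau\in(0,1]$, $\gamma\in[1/2,1)$, $0<\epsilon\le H/40$ and $0<\delta\le1/8$. Suppose an algorithm returns an $\epsilon$-optimal policy with probability at least $1-\delta$ on every MDP of this size.*

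1. *If it draws $N$ samples from each pair, then $N\ge cn_*L$.*
2. *If it samples adaptively, then on some MDP it draws at least $cSAn_*\log(1/\delta)$ samples in expectation.*

**Remark 2.** The factor $n_*$ already appears in the lower bound of Deng et al. Theorem 2 adds the term $\log(SA)$ and covers adaptive sampling. We use many copies of their instance and hide one improved action among them (Appendix C).

**Tight sample complexity.** In the range of Theorem 2, the minimax sample complexity is $\Theta(SAn_*L)$. There are three regimes.

- If $1-\tau\le1-\gamma$, then $n_*\asymp H^3/\epsilon^2$, as in risk-neutral RL.
- If $1-\gamma\le1-\tau\le1/2$, then $n_*\asymp(1-\tau)H^4/\epsilon^2$.
- If $\tau\le1/2$, then $n_*\asymp H^4/(\tau\epsilon^2)$.

When also $\delta\le1/(SA)$, adaptive sampling saves at most a constant factor.

## 6 Coherent-Risk RL

Now let $\rho$ be any law-invariant coherent risk measure, and let $x$ denote the identity function on $[-1,1]$. For $\theta\in(0,1/2]$, define $\Gamma(\theta)$ as the infimum of $h^2(\mu,\nu)$ over finitely supported laws $\mu,\nu$ on $[-1,1]$ such that
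$$\rho_\nu(x)>\rho_\mu(x+\theta x^2)+\theta/H. \tag{1}$$
The point masses $\mu=\delta_0$ and $\nu=\delta_1$ satisfy (1), so $0\le\Gamma(\theta)\le2$. This modulus depends only on $\rho$, $\gamma$ and $\theta$.

**Theorem 3 (Coherent-Risk Upper Bound).** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$, and suppose $\Gamma:=\Gamma(\epsilon/(16H))>0$. The conclusions of Theorem 1 hold for $\rho$ whenever*
$$N\ge\frac C\Gamma\,\log\frac4\Gamma\,\log\frac{2SAH^2}{\epsilon\delta}.$$

**Theorem 4 (Coherent-Risk Lower Bound).** *Let $\gamma\ge1/2$, $0<\epsilon\le H/8000$, $A\ge2$ and $S\ge C(H^2/\epsilon)\log(H^2/\epsilon)$. Suppose that*
$$32N\,\Gamma(4000\epsilon/H)<1.$$
*Then every algorithm that draws $N$ samples from each pair fails, on some MDP, to return an $\epsilon$-optimal policy with probability at least $1/2$.*

**Remark 3.** For every such $\rho$, Algorithm 1 is therefore minimax optimal up to the logarithms in Theorem 3 and a constant factor in the accuracy. Unlike Theorem 2, Theorem 4 requires many states and does not cover adaptive sampling.

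As an example, $\chi^2$-robust RL corresponds to $\mathcal U(\mu)=\{q:\chi^2(q\|\mu)\le\sigma\}$.

**Corollary 5.** *For the $\chi^2$ ball of any radius $\sigma\ge0$,*
$$\Gamma(\theta)\ge\frac{\theta^2}{36H(1+\sigma H)}.$$
*Hence $\tilde O\big(SA(H^3+\sigma H^4)/\epsilon^2\big)$ samples suffice for every $\epsilon\in(0,H]$.*

This matches the order of the lower bound of Shi et al. (2025) at every radius. It improves their upper bound by a factor of up to $\sqrt H$.

## 7 Conclusion

Value iteration on the empirical model is optimal up to constants for Iterated CVaR at every risk level. It is nearly optimal, in the sense of Remark 3, for every law-invariant coherent risk measure. We leave open the exact logarithmic factor under adaptive sampling, and whether Theorem 4 holds with a number of states independent of $\epsilon$.

## A Notations and Useful Lemmas

A *chain* is a family of functions on $\mathcal S$ that is totally ordered pointwise. We write $\hat\mu$ for the empirical law of $N$ independent samples from $\mu$.

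Two probability vectors $\mu,\nu$ are *$(\lambda,b)$-close at $W$* if
$$\rho_\nu(W)\le\rho_\mu(W+\lambda W^2)+b\quad\text{and}\quad\rho_\mu(W)\le\rho_\nu(W+\lambda W^2)+b.$$

Let $\|Z\|_*=\inf\{a>0:\mathbb Ee^{|Z|/a}\le4\}$. This is an Orlicz norm, so it obeys the triangle inequality for sums and integrals. By Markov's inequality, $\|Z\|_*\le a$ implies $\mathbb P(Z>a\log(4/\delta'))\le\delta'$.

The following lemmas are proved in Appendix E. The first two hold for every law-invariant coherent $\rho$.

**Lemma 1 (Quadratic comparison).** *Let $\pi$ be deterministic, $V\in[0,H]^{\mathcal S}$, $0<\lambda\le1/(2H)$ and $b\ge0$. Put $W_s=V-V(s)$. If*
$$(1-\gamma)V(s)\le r(s,\pi(s))+\gamma\rho_{P_{s,\pi(s)}}(W_s+\lambda W_s^2)+b\quad\text{for all }s,$$
*then $V\le V^\pi+\lambda H^2+Hb$.*

**Lemma 2 (Reduction to chains).** *Let $0<\lambda\le1/(2H)$ and $b\ge0$ satisfy $\lambda H^2+Hb\le\epsilon/4$. Suppose the following holds for each probability vector $\mu$ on $\mathcal S$ and each fixed chain $\mathcal W\subset[-H,H]^{\mathcal S}$: with probability at least $1-\delta/(2SA)$, the vectors $\mu,\hat\mu$ are $(\lambda,b)$-close at all $W\in\mathcal W$. Then, with probability at least $1-\delta$, the policy $\hat\pi$ is $\epsilon$-optimal and $\|\hat Q_T-Q^*\|_\infty\le\epsilon$.*

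**Lemma 3 (Concentration on a chain).** *Let $\mathcal F$ be a chain of nonnegative functions and let $\beta>0$. There is a random variable $Z\ge0$ with $\|Z\|_*\le4/(\beta N)$ such that*
$$|(\hat\mu-\mu)f|\le\beta(\hat\mu+\mu)f^2+Z\quad\text{for all }f\in\mathcal F.$$

**Lemma 4 (Domination by a nearby law).** *Let $\mu,\nu$ be finitely supported laws on $[-1,1]$ with distribution functions $F,G$, and let $0<\eta\le1$. Suppose that $|\arcsin\sqrt{F(t)}-\arcsin\sqrt{G(t)}|\le\eta$ for all $t$. Then some finitely supported law $\nu'$ on $[-1,1]$ stochastically dominates $\nu$ and satisfies $h^2(\mu,\nu')\le8\eta^2\log(e/\eta)$.*

## B Proof of Theorem 1: Sample Complexity Upper Bound

We verify the hypothesis of Lemma 2. Fix $\mu$, a chain $\mathcal W\subset[-H,H]^{\mathcal S}$ and $0<\lambda\le1/(2H)$. Write $\bar\tau=1-\tau$ and $m(f)=\min\{\mu f^2,\hat\mu f^2\}$.

**Step 1: Three facts about CVaR.** The minimizing $q\le\mu/\tau$ fills the lowest values of $W$ first, so $q(W\le t)=\min\{\mu(W\le t),\tau\}/\tau$. Therefore
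$$\rho_\mu(W)=H-\frac1\tau\int_{-H}^H\min\{\mu(W\le t),\tau\}\,dt. \tag{2}$$
The identity $\min\{p,\tau\}=p-\bar\tau+\min\{1-p,\bar\tau\}$ turns this into
$$\rho_\mu(W)=\frac1\tau\Big(\mu W+\bar\tau H-\int_{-H}^H\min\{\mu(W>t),\bar\tau\}\,dt\Big). \tag{3}$$
For $q\in\mathcal U(\mu)$, the measure $\mu-\tau q$ is nonnegative and has mass $\bar\tau$. Thus $\mu W^2\le qW^2+\bar\tau H^2$, and superadditivity gives
$$\rho_\mu(W+\lambda W^2)\ge\rho_\mu(W)+\lambda m(W)-\bar\tau\lambda H^2. \tag{4}$$
All three facts also hold for $\hat\mu$.

**Step 2: Controlling the means.** Let $\mathcal F$ be a chain of functions with values in $[0,H]$. Apply Lemma 3 to the chain $\{f^2:f\in\mathcal F\}$ with $\beta=1/(2H^2)$. This gives
$$|(\hat\mu-\mu)f^2|\le\tfrac12(\hat\mu+\mu)f^2+Z_0,\qquad\|Z_0\|_*\le8H^2/N.$$
Since $(\hat\mu+\mu)f^2=2m(f)+|(\hat\mu-\mu)f^2|$, it follows that $(\hat\mu+\mu)f^2\le4m(f)+2Z_0$. Lemma 3 for $\mathcal F$ with $\beta=\lambda/8$ now yields
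$$|(\hat\mu-\mu)f|\le\tfrac\lambda2m(f)+Z_0',\qquad\|Z_0'\|_*\le\frac{32}{\lambda N}+\frac{2\lambda H^2}N\le\frac{33}{\lambda N}.$$
The positive parts $W^+$ of the members of $\mathcal W$ form a chain, and so do the negative parts $W^-$. Moreover $m(W^+)+m(W^-)\le m(W)$. Hence, for all $W\in\mathcal W$,
$$|(\hat\mu-\mu)W|\le\tfrac\lambda2m(W)+Z_1,\qquad\|Z_1\|_*\le\frac{66}{\lambda N}. \tag{5}$$

**Step 3: Controlling the truncated probabilities.** For fixed $t$, the indicators of $\{W\le t\}$, $W\in\mathcal W$, form a chain. Let $p,\hat p$ be the probabilities of one such set under $\mu,\hat\mu$. Lemma 3 with $\beta=\lambda H\le1/2$ gives
$$|\hat p-p|\le\lambda H\big(2\min\{p,\hat p\}+|\hat p-p|\big)+Z(t),\qquad\|Z(t)\|_*\le\frac4{\lambda HN}.$$
So $|\hat p-p|\le4\lambda H\min\{p,\hat p\}+2Z(t)$. For any $a\in[0,1]$ we deduce
$$|\min\{\hat p,a\}-\min\{p,a\}|\le4\lambda Ha+2Z(t),$$
because the left side vanishes when $\min\{p,\hat p\}\ge a$.

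The variable $Z(t)$ depends measurably on $t$, since each subset of $\mathcal S$ belongs to the chain for $t$ in a union of nondegenerate intervals. Integrating, we obtain for all $W\in\mathcal W$
$$\int_{-H}^H\big|\min\{\hat\mu(W\le t),a\}-\min\{\mu(W\le t),a\}\big|\,dt\le8a\lambda H^2+Z_2, \tag{6}$$
where $\|Z_2\|_*\le16/(\lambda N)$. The same argument applies to the sets $\{W>t\}$.

**Step 4: Combining the bounds.** If $\tau\le1/2$, use (2) and (6) with $a=\tau$, noting that $8\le16\bar\tau$. If $\tau>1/2$, use (3), (5), and (6) for the sets $\{W>t\}$ with $a=\bar\tau$. In both cases, for all $W\in\mathcal W$,
$$|\rho_{\hat\mu}(W)-\rho_\mu(W)|\le\lambda m(W)+16\bar\tau\lambda H^2+Z,\qquad\|Z\|_*\le\frac{164}{\tau\lambda N}.$$
By (4), with probability at least $1-\delta/(2SA)$ the vectors $\mu,\hat\mu$ are $(\lambda,b)$-close at all $W\in\mathcal W$, where
$$b=17\bar\tau\lambda H^2+\frac{164L}{\tau\lambda N}.$$
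Since $1+\bar\tau H\le2(1-\gamma\tau)H$,
$$\lambda H^2+Hb\le34(1-\gamma\tau)H^3\lambda+\frac{164HL}{\tau\lambda N}.$$
Take $\lambda=\epsilon/(272(1-\gamma\tau)H^3)$. This is at most $1/(2H)$, because $\epsilon\le H$ and $(1-\gamma\tau)H\ge1$. The first term equals $\epsilon/8$. The second equals $44608\,n_*L\epsilon/N$, which is at most $\epsilon/8$ when $N\ge4\cdot10^5n_*L$. Lemma 2 completes the proof. ∎

## C Proof of Theorem 2: Sample Complexity Lower Bound

### C.1 Construction of hard instances

State $0$ is absorbing with reward $1$. Every other state has reward $0$. At such a state, an action with parameter $y\in[1/2,1]$ moves to state $0$ with probability $p(y)=1-\tau+\tau y/H$ and otherwise stays in place.

Let $d=10\epsilon/H\le1/4$. In the MDP $\mathcal M_0$, at each state $s\ne0$, action $0$ has parameter $1/2+d$ and all other actions have parameter $1/2$. For $s\ne0$ and $a\ne0$, the MDP $\mathcal M_{s,a}$ differs from $\mathcal M_0$ only in that $(s,a)$ has parameter $1/2+2d$. There are $M=(S-1)(A-1)\ge SA/4$ such alternatives.

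For an action with parameter $y$, CVaR assigns weight $y/H$ to state $0$. If $\bar y$ is the mean parameter under $\pi(\cdot|s)$, the Bellman equation therefore gives
$$V^\pi(s)=H\,\frac{\gamma\bar y}{1+\gamma\bar y}.$$
The derivative in $\bar y$ is at least $H\gamma/(1+\gamma)^2\ge2H/9$. A policy that gives probability at most $1/2$ to the best action at $s$ thus loses at least $Hd/9>\epsilon$.

### C.2 Establishing the lower bound

**Step 1: Reduction to testing.** Let $E_0$ be the event that the output gives probability more than $1/2$ to the best action of $\mathcal M_0$ at every state $s\ne0$. Define $E_{s,a}$ in the same way for $\mathcal M_{s,a}$. These events are disjoint, and each has probability at least $1-\delta$ under its own MDP.

**Step 2: Information per sample.** Let $\mathrm{kl}$ denote Bernoulli relative entropy. For $y\in[1/2,1]$ we have $p(y)\ge(1-\gamma\tau)/2$, and $1-p(y)\ge\tau/2$ because $H\ge2$. So for any two parameters $y,y'$ used above,
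$$\mathrm{kl}(p(y),p(y'))\le\frac{(p(y)-p(y'))^2}{p(y')(1-p(y'))}\le\frac{16\tau d^2}{(1-\gamma\tau)H^2}=\frac{1600}{n_*}.$$
We also use $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$.

**Step 3: Equal sample sizes.** By disjointness, some alternative has $\mathbb P_0(E_{s,a})\le\delta/M$. Data processing gives
$$\frac{1600N}{n_*}\ge(1-\delta)\log\frac M\delta-\log2\ge\frac12\log\frac M\delta\ge\frac3{16}L.$$
Here we used $\delta\le1/8$, $M/\delta\ge8$ and $8SA\le32M$. This proves part 1.

**Step 4: Adaptive sampling.** Let $N_{s,a}$ count the queries at $(s,a)$. Lemma 1 of Kaufmann et al. (2016) states that, for any event $E$ determined when the algorithm stops,
$$\mathbb E_0[N_{s,a}]\;\mathrm{kl}\big(p(\tfrac12),p(\tfrac12+2d)\big)\ge\mathrm{kl}\big(\mathbb P_0(E),\mathbb P_{s,a}(E)\big).$$
For $E=E_0$ the right side is at least $(1-\delta)\log(1/\delta)-\log2\ge\frac12\log(1/\delta)$. Summing over the $M$ alternatives proves part 2. ∎

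## D Proofs for Coherent-Risk RL

### D.1 Proof of Theorem 3

Set
$$\theta=\frac\epsilon{16H},\qquad K=\Big\lceil\frac H\theta\Big\rceil,\qquad\ell=\log\frac4\Gamma,\qquad\eta^2=\frac\Gamma{64\ell}.$$
Since $\ell\ge\log2$, we have $\eta\le1$ and
$$8\eta^2\log(e/\eta)=\Gamma\,\frac{2+\log16+\ell+\log\ell}{16\ell}<\Gamma. \tag{7}$$
Fix $\mu$ and a chain $\mathcal W\subset[-H,H]^{\mathcal S}$.

**Step 1: Concentration of distribution functions.** For $p,p'\in[0,1]$, put $\alpha=|\arcsin\sqrt{p'}-\arcsin\sqrt p|$. Jensen's inequality gives
$$\mathrm{kl}(p',p)\ge-2\log\big(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\big)=-2\log\cos\alpha\ge\alpha^2.$$
By the Chernoff bound, any fixed set $E\subset\mathcal S$ therefore satisfies
$$\big|\arcsin\sqrt{\hat\mu(E)}-\arcsin\sqrt{\mu(E)}\big|\le\eta \tag{8}$$
with probability at least $1-2e^{-N\eta^2}$.

For each integer $j\in[-K,K-1]$, the sets $\{W/H\le j/K\}$, $W\in\mathcal W$, are nested, so there are at most $S+1$ of them. Hence (8) holds for all these sets outside an event of probability $8KSe^{-N\eta^2}$. Since $K\le17H^2/\epsilon$, the assumption on $N$ makes this at most $\delta/(2SA)$.

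**Step 2: Applying the modulus.** Suppose (8) holds for all these sets. For $W\in\mathcal W$, put $X=W/H$ and $X'=\lceil KX\rceil/K\in[-1,1]$. The laws of $X'$ under $\mu$ and $\hat\mu$ satisfy the hypothesis of Lemma 4. Let $\nu'$ be the law it provides.

By (7) and the definition of $\Gamma$, inequality (1) fails for the pair formed by the $\mu$-law of $X'$ and $\nu'$. Consequently
$$\rho_{\hat\mu}(X)\le\rho_{\hat\mu}(X')\le\rho_{\nu'}(x)\le\rho_\mu(X'+\theta X'^2)+\frac\theta H\le\rho_\mu(X+\theta X^2)+\frac{3\theta}H.$$
The last step uses $0\le X'-X\le\theta/H$ and the fact that $x+\theta x^2$ is 2-Lipschitz on $[-1,1]$. The same argument applies with $\mu$ and $\hat\mu$ exchanged.

Multiplying by $H$ shows that $\mu,\hat\mu$ are $(\lambda,b)$-close at $W$ with $\lambda=\theta/H$ and $b=3\theta$. As $\lambda H^2+Hb=4\theta H=\epsilon/4$, Lemma 2 applies. ∎

### D.2 Proof of Theorem 4

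Let $\theta=4000\epsilon/H\le1/2$. Choose $\mu,\nu$ satisfying (1) with $h^2(\mu,\nu)\le1/(32N)$, and view them as vectors on the union of their supports. We build a random walk in which each wrong action causes a small downward drift.

**Step 1: The increments.** Put $Y=x+\theta x^2/2$. Let $q_\nu\in\mathcal U(\nu)$ attain $\rho_\nu(Y)$, and let $q_\mu\in\mathcal U(\mu)$ attain $\rho_\mu(x+\theta x^2)$. From $q_\nu x\ge\rho_\nu(x)$ and (1),
$$g:=q_\nu Y-q_\mu Y\ge\frac\theta H+\frac\theta2(q_\nu+q_\mu)x^2.$$
Set $d=\theta/10$, $\kappa=d/16$ and $k=d/g$. Then $k\le H/10$ and $k(q_\nu+q_\mu)x^2\le1/5$.

Let $D$ be $k(Y-q_\nu Y)$ rounded up to a multiple of $\kappa$. Then
$$\rho_\nu(D)\ge0,\qquad0\le q_\nu D\le\kappa,\qquad-d\le q_\mu D\le\kappa-d. \tag{9}$$
The range of $Y$ has length at most 2, so $|D|\le H/5+\kappa\le H/4$. Also $|Y|\le\frac54|x|$, so for $q\in\{q_\mu,q_\nu\}$,
$$\sqrt{qD^2}\le k\sqrt{\mathrm{Var}_qY}+d+\kappa\le\sqrt{H/32}+d+\kappa\le\sqrt H/4. \tag{10}$$

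**Step 2: The MDPs.** The *levels* are the points $v\in(H/2+\kappa\mathbb Z)\cap[0,H]$. Their number $K$ is at most $1+H^2/(25\epsilon)$. Let $B=\lceil16\log(4K)\rceil$. The states are the pairs $(v,j)$ with $j\in\mathbb Z/B\mathbb Z$, and $(v,j)$ has reward $v/H$. The assumption on $S$ allows these $KB$ states. Any remaining states are isolated and absorbing.

Call $v$ *active* if $|v-H/2|\le H/4$. States at inactive levels are absorbing. Each state at an active level has a hidden good action $\omega_{v,j}\in\{0,1\}$. The good action draws $X\sim\nu$, and every other action draws $X\sim\mu$. The next state is $(v+D(X),J)$, where $J$ is uniform and independent of $X$.

By (9), the Bellman operator of the policy that always takes the good action does not decrease the function $(v,j)\mapsto v$. Hence $V^*(v,j)\ge v$.

**Step 3: The cost of wrong actions.** For a policy $\pi$ and an active level $v$, let
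$$e_v=\frac1B\sum_j\big(1-\pi(\omega_{v,j}|v,j)\big).$$
We claim that $\pi$ is not $\epsilon$-optimal if $e_v\ge1/8$ at all active levels.

Put $\bar V(v)=B^{-1}\sum_jV^\pi(v,j)$. The $B$ random variables $V^\pi(v+D(X),J+i)$, $i\in\mathbb Z/B\mathbb Z$, have the same law, and their average is $\bar V(v+D(X))$. By law invariance and coherence, $\rho$ of each is at most $\rho$ of the average. The latter is at most the expectation under $q_\nu$ or $q_\mu$, according to the action. Averaging the Bellman equations over $j$ gives, at active levels,
$$\bar V(v)\le v/H+\gamma\big[(1-e_v)q_\nu+e_vq_\mu\big]\bar V(v+D).$$
Let $(v_t)$ be the Markov chain with these transitions, started at $H/2$ and absorbed at inactive levels. Iterating gives
$$\bar V(H/2)\le\frac1H\sum_{t\ge0}\gamma^t\,\mathbb Ev_t=\frac H2+\sum_{t\ge0}\gamma^{t+1}\,\mathbb E[v_{t+1}-v_t].$$

By (9), the drift at active levels lies in $[-d,-d/16]$, so every term of the last sum is nonpositive. For $t\le H/4$, the accumulated drift has size at most $H/80$. By (10), the martingale part of $v_t$ has second moment at most $H^2/64$. Chebyshev's inequality bounds the probability that $v_t$ is inactive by
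$$\frac{H^2/64}{(19H/80)^2}<\frac12.$$
For these $t$ we also have $\gamma^{t+1}\ge3/8$. Therefore
$$\frac H2-\bar V(H/2)\ge\frac H4\cdot\frac38\cdot\frac12\cdot\frac d{16}=\frac{1200}{1024}\,\epsilon>\epsilon,$$
which proves the claim.

**Step 4: Wrong actions are unavoidable.** We use an Assouad-type argument. Draw the bits $\omega_{v,j}$ independently and uniformly, and reveal the draws $X$ to the learner.

At an active state, the draws for actions $0$ and $1$ have law $R_0=\nu^{\otimes N}\otimes\mu^{\otimes N}$ or $R_1=\mu^{\otimes N}\otimes\nu^{\otimes N}$. Their total variation distance is at most $h(R_0,R_1)\le\sqrt{2Nh^2(\mu,\nu)}\le1/4$. So $R_i=\frac34R+\frac14R_i'$ for a common law $R$ and some laws $R_i'$.

Generate the data from this mixture, and call a state *blank* if its data come from $R$. By Hoeffding's inequality, an active level has at least $B/2$ blank states, except with probability $e^{-B/8}$.

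Condition on the blank set, all the data and the learner's randomness. This fixes the output policy, while the bits at blank states remain independent and uniform. The terms $1-\pi(\omega_{v,j}|v,j)$ at blank states are thus independent, lie in $[0,1]$, and have mean at least $1/2$. If a level has $n\ge B/2$ of them, their sum is at least $n/4\ge B/8$, except with probability $e^{-B/16}$.

Hence $e_v\ge1/8$ at every active level with probability at least $1-2Ke^{-B/16}\ge1/2$. Some fixed choice of the bits then makes the learner fail with probability at least $1/2$. ∎

### D.3 Proof of Corollary 5

Write $\mathrm{sd}$ for standard deviation. The dual formula for the $\chi^2$ ball (Iyengar, 2005; Shi et al., 2025) states that
$$\rho_\mu(g)=\max_{t\in[\min g,\,\max g]}\Big\{\mu\min\{g,t\}-\sqrt\sigma\,\mathrm{sd}_\mu(\min\{g,t\})\Big\}.$$
In particular, $\rho$ is law invariant and $\rho_\mu(g)\ge\mu g-\sqrt\sigma\,\mathrm{sd}_\mu(g)$.

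Let $\mu,\nu$ satisfy (1), and let $f=\min\{x,t\}$ attain the maximum for $\rho_\nu(x)$. Then $|f|\le1$. Put $h=h(\mu,\nu)$, $m=\mu f^2$ and $\beta=\theta/(6(1+\sigma H))$. Since $f+\beta f^2\le x+\theta x^2$ and $\mathrm{sd}_\mu(f^2)\le\sqrt m$,
$$\rho_\mu(x+\theta x^2)\ge\mu f+\beta m-\sqrt\sigma\big(\mathrm{sd}_\mu(f)+\beta\sqrt m\big).$$
The identity $\nu-\mu=2\sqrt\mu(\sqrt\nu-\sqrt\mu)+(\sqrt\nu-\sqrt\mu)^2$ gives $(\nu-\mu)f\le2h\sqrt m+h^2$. The triangle inequality gives $\mathrm{sd}_\mu(f)\le\|\sqrt\mu\,(f-\nu f)\|_2\le\mathrm{sd}_\nu(f)+2h$. Inserting these bounds in (1),
$$\frac\theta H<(2h+\beta\sqrt\sigma)\sqrt m-\beta m+h^2+2h\sqrt\sigma\le\frac{(2h+\beta\sqrt\sigma)^2}{4\beta}+h^2+2h\sqrt\sigma\le\frac{3h^2}\beta+3\beta\sigma.$$
As $3\beta\sigma\le\theta/(2H)$, we get $h^2>\beta\theta/(6H)$, which is the stated bound on $\Gamma$. Theorem 3 gives the sample complexity. ∎

## E Proof of Lemmas

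### E.1 Proof of Lemma 1

Let $\phi(v)=v+\lambda(H-v)^2$. Fix $s$, and write $v=V(s)$, $r=r(s,\pi(s))$ and $k=\phi'(v)=1-2\lambda(H-v)\in[0,1]$. Then
$$\phi(V)=\phi(v)+kW_s+\lambda W_s^2\ge\phi(v)+k(W_s+\lambda W_s^2).$$
Coherence and the hypothesis give
$$\begin{aligned}
(\mathcal T^\pi\phi(V))(s)-\phi(v)&\ge r-(1-\gamma)\phi(v)+k\big[(1-\gamma)v-r-b\big]\\
&\ge(1-\gamma)\big(kv-\phi(v)\big)-b\\
&=-(1-\gamma)\lambda(H^2-v^2)-b\;\ge\;-\lambda H-b.
\end{aligned}$$
Iterating $\mathcal T^\pi$ yields $V^\pi\ge\phi(V)-H(\lambda H+b)\ge V-\lambda H^2-Hb$. ∎

### E.2 Proof of Lemma 2

Fix $s$. For $u\in[0,H]$, let $V_u\in[0,H]^{\mathcal S}$ solve
$$V_u(s)=u,\qquad V_u(s')=\max_a\big[r(s',a)+\gamma\rho_{\hat P_{s',a}}(V_u)\big]\quad(s'\ne s).$$
The solution exists and is unique by contraction. In particular, $V_u=\hat V^*$ when $u=\hat V^*(s)$. Moreover,
$$\|V_u-V_{u'}\|_\infty\le\max\big\{|u-u'|,\ \gamma\|V_u-V_{u'}\|_\infty\big\},$$
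so $\|V_u-V_{u'}\|_\infty\le|u-u'|$. Thus $V_u-u$ is pointwise nonincreasing in $u$. The family $\{V_u-u:u\in[0,H]\}$ is therefore a chain in $[-H,H]^{\mathcal S}$. It contains $\hat V^*-\hat V^*(s)$ and is determined by the samples at states other than $s$.

For each action $a$, condition on those samples and apply the hypothesis to this chain with $\mu=P_{s,a}$. Apply it also to the one-element chain $\{V^*-V^*(s)\}$. By a union bound, with probability at least $1-\delta$, every pair $P_{s,a},\hat P_{s,a}$ is $(\lambda,b)$-close at both $\hat V^*-\hat V^*(s)$ and $V^*-V^*(s)$. We work on this event.

The Bellman equation for $V^*$ and closeness verify the hypothesis of Lemma 1 for $V^*$ and $\pi^*$ in the MDP with kernel $\hat P$. Hence
$$V^*\le\hat V^{\pi^*}+\epsilon/4\le\hat V^*+\epsilon/4.$$
Next, let $\pi$ be deterministic with $\hat Q^*(s,\pi(s))\ge\hat V^*(s)-\xi$ for all $s$. Then Lemma 1 applies to $\hat V^*$ and $\pi$ in the MDP with kernel $P$, with $b+\xi$ in place of $b$. It gives
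$$\hat V^*\le V^\pi+\epsilon/4+H\xi.$$
For $\pi=\hat\pi$ we may take $\xi=2\gamma^TH$, so $H\xi\le\epsilon/2$ and $V^*\le V^{\hat\pi}+\epsilon$. For an empirically optimal $\pi$ we may take $\xi=0$, so $\|\hat V^*-V^*\|_\infty\le\epsilon/4$.

It remains to bound the action values. Let $W=V^*-V^*(s)$. Closeness and $W^2\le H^2$ give
$$|\rho_{\hat P_{s,a}}(V^*)-\rho_{P_{s,a}}(V^*)|\le\lambda H^2+b\le\epsilon/4.$$
Therefore $\|\hat Q^*-Q^*\|_\infty\le\epsilon/2$, and $\|\hat Q_T-Q^*\|_\infty\le\epsilon/2+\gamma^TH\le\epsilon$. ∎

### E.3 Proof of Lemma 3

We use Slepian's inequality in the following form (Ledoux and Talagrand, 1991, Corollary 3.12). Suppose centered Gaussian vectors $G,G'$ have equal variances and $\mathbb EG_iG_j\ge\mathbb EG_i'G_j'$ for all $i,j$. Then $\mathbb P(\exists i:G_i>a_i)\le\mathbb P(\exists i:G_i'>a_i)$ for all thresholds $(a_i)$.

Add the zero function to $\mathcal F$ and define
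$$Z_\pm=\sup_{f\in\mathcal F}\big[\pm(\hat\mu-\mu)f-\beta(\hat\mu+\mu)f^2\big]\ge0.$$
It suffices to prove $\mathbb Ee^{\beta NZ_\pm/4}\le2$ and take $Z=\max\{Z_+,Z_-\}$. By separability and monotone convergence, we may assume $\mathcal F$ is finite.

Let $X_i$ be the samples, $X_i'$ independent copies, and $\zeta_i$ independent random signs. Replace $\mu$ by the empirical law of the $X_i'$ using Jensen's inequality, and swap $X_i$ with $X_i'$ when $\zeta_i=-1$. The swaps leave the quadratic term unchanged, so
$$\begin{aligned}
\mathbb Ee^{\beta NZ_\pm/4}&\le\mathbb E\exp\Big(\frac\beta4\sup_f\sum_i\big[\zeta_i(f(X_i)-f(X_i'))-\beta f(X_i)^2-\beta f(X_i')^2\big]\Big)\\
&\le\mathbb E\exp\Big(\frac\beta2\sup_f\sum_i\big[\zeta_if(X_i)-\beta f(X_i)^2\big]\Big).
\end{aligned}$$
The second inequality splits the supremum and applies Cauchy–Schwarz.

Let $g_i$ be independent standard Gaussians with signs $\zeta_i$, so that $\zeta_i=\sqrt{\pi/2}\,\mathbb E[g_i|\zeta_i]$. By Jensen's inequality, the last expression is at most $\mathbb Ee^{\beta Y/2}$, where
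$$Y=\sup_f\big[\sqrt{\pi/2}\,G_f-\beta t_f\big],\qquad G_f=\sum_ig_if(X_i),\qquad t_f=\sum_if(X_i)^2.$$
Condition on the samples. For $0\le f\le f'$,
$$\mathbb EG_fG_{f'}=\sum_if(X_i)f'(X_i)\ge t_f=\min\{t_f,t_{f'}\}.$$
Since $\mathcal F$ is a chain, Slepian's inequality compares $(G_f)$ with $(B_{t_f})$ for a standard Brownian motion $B$. For $y\ge0$,
$$\mathbb P(Y>y)\le\mathbb P\Big(\sup_{t\ge0}\big[\sqrt{\pi/2}\,B_t-\beta t\big]>y\Big)=e^{-4\beta y/\pi}\le e^{-\beta y}.$$
Hence $\mathbb Ee^{\beta Y/2}\le2$. ∎

### E.4 Proof of Lemma 4

Let $\Theta$ have density $w(z)=\sin2z$ on $(0,\pi/2)$, with $w=0$ elsewhere. Then $\sin^2\Theta$ is uniform on $(0,1)$. Define
$$\psi(z)=\min\{t:F(t)\ge\sin^2z\}\quad(0<z\le\pi/2),\qquad\psi(z)=1\quad(z>\pi/2).$$
The variable $\psi(\Theta)$ has law $\mu$. Let $\nu'$ be the law of $\psi(\Theta+\eta)$, which is finitely supported on $[-1,1]$. For $t<1$,
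$$\nu'([-1,t])=\mathbb P\big(\Theta+\eta\le\arcsin\sqrt{F(t)}\big)\le\mathbb P\big(\Theta\le\arcsin\sqrt{G(t)}\big)=G(t).$$
So $\nu'$ stochastically dominates $\nu$.

By data processing,
$$h^2(\mu,\nu')\le\int\big(\sqrt{w(z)}-\sqrt{w(z-\eta)}\big)^2\,dz.$$
The function $w$ is 2-Lipschitz on $\mathbb R$, so the integrand is at most $\min\{2\eta,4\eta^2/w(z)\}$. On $(0,\pi/2)$ we have $w(z)\ge\min\{z,\pi/2-z\}$. The interval $[\pi/2,\pi/2+\eta]$ contributes at most $2\eta^2$. Therefore
$$h^2(\mu,\nu')\le2\eta^2+2\int_0^1\min\Big\{2\eta,\frac{4\eta^2}z\Big\}\,dz\le6\eta^2+8\eta^2\log\frac1\eta\le8\eta^2\log\frac e\eta.\qquad∎$$
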